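# LIMITS OF DIMENSION REDUCTION IN FACTOR REGRESSION FOR BLOCK-WISE MISSING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for predicting from multi-source data with missing blocks often replace each source by a few linear scores that all missing patterns share. Imputed factor regression keeps $r$ scores per source, one for each factor, although one score would suffice for a scalar response if nothing were missing. We study how far this number can be lowered in the worst case. The setting is a Gaussian factor model with $K$ sources, blocks missing completely at random, and factor strength at most $\Gamma$. Fix $\Gamma$ and an integer $t\ge1$, and let $K\to\infty$. If the number of scores per source is at least $K^{t-1}$ but $o\{\min(r,K^t)\}$, then the worst-case loss of the best reduction, as a fraction of the signal variance, converges to

$$\frac{\Gamma}{1+\Gamma}\left(\frac{\sqrt{1+\Gamma}-1}{\sqrt{1+\Gamma}+1}\right)^{2t}.$$

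We also treat equally likely patterns, with $r$ and $\Gamma$ large and $\Gamma\le\exp(K^{1/4})$. The logarithm of the number of scores needed for a fixed accuracy then has order $\min\{\log r,\ \sqrt K\log(1+\sqrt{\Gamma/K})\log K\}$. A constant fraction of the $r$ scores is needed when $\log r$ is at most a small multiple of $\min(\sqrt\Gamma,\sqrt K)\log K$. The bounds hold with known parameters and concern dimension rather than sample size.

*Key words and phrases:* Block-wise missing data, Chebyshev approximation, dimension reduction, factor model, lower bound, multi-source data.

## 1. Introduction

Factor regression summarizes many correlated predictors by a small number of scores. When the predictors come from several sources, and whole sources are missing for some subjects, the same scores must serve every missing pattern. A direction that is useless when all sources are present may become essential when some are absent. The number of scores that must be kept is therefore a basic measure of how much dimension reduction such data allow.

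Zhang, Tang and Qu (2020) propose an imputed factor regression and prove that its predictions are consistent under regularity conditions. Their predictor depends on each source through $r$ linear scores, where $r$ is the number of factors. They compare it with two methods at opposite extremes. The iSFS method of Xiang et al. (2014) learns one score per source and reweights the scores for each pattern. The iMSF method of Yuan et al. (2012) fits a coefficient vector for each pattern, which amounts to as many as $2^{K-1}$ scores for each of the $K$ sources. Because the response is a scalar, one might hope that a supervised construction could match the accuracy of all $r$ scores with far fewer.

Later work on missing blocks mainly concerns estimation error. Bai and Ng (2021) and Cahan, Bai and Ng (2023) develop inference for factor-based imputation, and Xue and Qu (2021) combine multiple block-wise imputations. Liu, Tian and Tang (2026) allow heterogeneous signal strengths, and Risebrow and Berrett (2026) give minimax bounds for regression. In signal processing, Zhu et al. (2005) and Schizas, Giannakis and Luo (2007) study optimal linear compression for a fixed set of sensors. Wang et al. (2018) study coding rates when sensors may fail, for symmetrically correlated sources.

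The closest results we know of are upper bounds from polynomial approximation. Le Morvan et al. (2020) approximate the Gaussian Bayes predictor, simultaneously over missing patterns, by a Neumann series. Bachmayr and Cohen (2017) count the coefficients of such a series to bound the dimension needed for a parametric linear system. They also exhibit systems for which the best subspaces are much better than polynomial ones. These results do not say what the best reduction can achieve in the worst case, or whether a factor structure helps.

We answer both questions for Gaussian factor models with blocks missing completely at random. Our main results are as follows.

First, for fixed factor strength and many sources, we find the worst-case loss of the best reduction, including its constant (Theorem 2). The loss is a staircase that stays flat between $K^{t-1}$ and $o(K^t)$ scores. It does not depend on $r$ as long as $o(r)$ scores are kept. Scores built from one polynomial attain it. In the least favorable model, all factors are equally strong and the sources are missing independently.

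Second, for equally likely patterns, we determine the order of the logarithm of the required number of scores, for large factor strengths $\Gamma\le\exp(K^{1/4})$ (Theorem 3). Its dependence on $\Gamma$ changes from a square root to a logarithm at $\Gamma\asymp K$. Beyond this point a second construction improves on the polynomial bound. That improvement is not available for general pattern distributions (Section 4.1).

Third, we give a strong-factor example with fixed $K$ and $r$, as in the asymptotics of Zhang, Tang and Qu (2020), in which consistent prediction needs nearly $r$ scores (Section 4.2).

Section 2 sets out the model and the loss. Section 3 gives the constructions and the main theorems, and Section 4 gives the two examples. Section 5 discusses their scope. The proofs follow in the Supplementary Material.

## 2. Background

### 2.1. Factor regression with missing blocks

Let $x_k\in\mathbb R^{p_k}$ contain the predictors from source $k$. We assume

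$$x_k=\Lambda_kw+e_k\quad(k=1,\dots,K),\qquad y=\alpha^\top w+e_0. \tag{2.1}$$

Here $w,e_1,\dots,e_K$ are standard normal vectors, $e_0$ has mean zero and finite variance, and all are independent. Gaussian errors that are correlated within a source reduce to this case by whitening that source. We normalize $\|\alpha\|=1$, so that losses are fractions of the signal variance.

Write $x$ and $\Lambda$ for the stacked predictors and loadings. Let $\mathcal M(K,r,\Gamma)$ be the class of models (2.1) with at most $r$ factors, arbitrary $p_k$, and

$$\lambda_{\max}(\Lambda^\top\Lambda)\le\Gamma .$$

We call $\Gamma>0$ the factor strength. For pervasive factors it is proportional to the number of predictors.

The missing pattern of a subject is described by the set $S\subseteq\{1,\dots,K\}$ of observed sources. It has distribution $\pi$ and is independent of the variables in (2.1). Put $A_S=\sum_{k\in S}\Lambda_k^\top\Lambda_k$. The Bayes predictor and its mean squared error for $\alpha^\top w$ are

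$$\alpha^\top(I+A_S)^{-1}\sum_{k\in S}\Lambda_k^\top x_k,\qquad V(S)=\alpha^\top(I+A_S)^{-1}\alpha. \tag{2.2}$$

With known parameters, the predictor of Zhang, Tang and Qu (2020) has the same form, with $A_S^{-1}$ in place of $(I+A_S)^{-1}$.

### 2.2. Reductions and their loss

A *reduction with $d$ scores* replaces each $x_k$ by at most $d$ linear combinations of its entries, chosen before the pattern is seen. Equivalently, it is a collection $P=(P_1,\dots,P_K)$ of orthogonal projections of rank at most $d$. The prediction may be any measurable function of $S$ and $\{P_kx_k:k\in S\}$. By Gaussian conditioning, the smallest attainable error is

$$V_P(S)=\alpha^\top\Big(I+\sum_{k\in S}\Lambda_k^\top P_k\Lambda_k\Big)^{-1}\alpha\ \ge\ V(S). \tag{2.3}$$

This covers factor regression with $d$ working factors, however the loadings are chosen. It also covers any procedure that first screens each source down to $d$ features.

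The worst-case loss of the best reduction is

$$\mathcal L(K,r,\Gamma,d)=\sup_\pi\ \sup_{\mathcal M(K,r,\Gamma)}\ \inf_P\ \mathbb E_\pi\{V_P(S)-V(S)\}.$$

We write $\mathcal L_U$ for the same quantity with $\pi$ fixed to be uniform on all $2^K$ patterns. The empty pattern contributes no loss.

The reduction may depend on the true model and on $\pi$. Hence our lower bounds also apply to reductions learned from an independent training sample of any size.

Throughout, $d\ge1$, and for integers $t\ge1$ we put

$$g=\sqrt{1+\Gamma},\qquad \theta=\frac{g-1}{g+1},\qquad \Delta_t=\frac{\Gamma}{1+\Gamma}\,\theta^{2t}=\frac{4\theta^{2t+1}}{(1+\theta)^2},$$

$$D_t=\sum_{j=0}^{t-1}\binom{K-1}{j}\le K^{t-1}.$$

## 3. Main Results

### 3.1. Polynomial scores

We begin with an upper bound. Replace $(I+A_S)^{-1}$ in (2.2) by $f(A_S)$, where $f$ is a polynomial of degree at most $t-1$. For patterns containing $k$, the vector $f(A_S)\alpha$ is a multilinear polynomial of degree at most $t-1$ in the other $K-1$ missingness indicators. Thus there are fixed vectors $v_{k,I}$ such that

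$$f(A_S)\alpha=\sum_{I\subseteq S\setminus\{k\},\ |I|<t}v_{k,I}\qquad\text{whenever }k\in S. \tag{3.1}$$

Source $k$ need only keep the $D_t$ scores $x_k^\top\Lambda_kv_{k,I}$.

**Theorem 1.** *Consider any model in $\mathcal M(K,r,\Gamma)$.*

(i) *If $d\ge\min(r,2^{K-1})$, some reduction with $d$ scores has $V_P(S)=V(S)$ for every $S$.*

(ii) *If $d\ge D_t$, some reduction with $d$ scores has $V_P(S)-V(S)\le\Delta_t$ for every $S$.*

Part (i) records that the factor scores lose nothing, and neither do pattern-by-pattern scores. Part (ii) is the polynomial argument of Le Morvan et al. (2020) and Bachmayr and Cohen (2017), with a classical weighted Chebyshev polynomial in place of the Neumann series. We show next that its constant is the best possible.

### 3.2. A least favorable model

Arrange the sources in $t+1$ layers of sizes $b_1,\dots,b_{t+1}\ge3$. Any remaining sources have zero loadings. Put

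$$N_0=1,\qquad N_i=\prod_{j\le i}(b_j-1),\qquad N=N_t .$$

The factor vector is $w=(w_0,\dots,w_t)$ with $w_i\in\mathbb R^{N_i}$, and $\alpha^\top w=w_0$.

For $i\le t$, let $f_{i1},\dots,f_{ib_i}\in\mathbb R^{b_i-1}$ be the rows of a matrix whose columns form an orthonormal basis of the contrasts in $\mathbb R^{b_i}$. Then

$$f_{il}^\top f_{il'}=1\{l=l'\}-\frac1{b_i},\qquad\sum_lf_{il}=0,\qquad\sum_lf_{il}f_{il}^\top=I. \tag{3.2}$$

Choose $h_1\in(0,\Gamma]$ and $h_{t+1}\in(0,\Gamma/2]$, and set $h_i=\Gamma/2$ for $2\le i\le t$. Source $l$ of layer $i$ is

$$
\begin{aligned}
x_{il}&=\sqrt{h_i/b_i}\;w_{i-1}-\sqrt{\Gamma/2}\;(I_{N_{i-1}}\otimes f_{il}^\top)\,w_i+e_{il}\qquad(i\le t),\\
x_{t+1,l}&=\sqrt{h_{t+1}/b_{t+1}}\;w_t+e_{t+1,l}.
\end{aligned}\tag{3.3}
$$

By (3.2), the cross terms cancel within each layer, so

$$\|\Lambda w\|^2=h_1w_0^2+\Gamma\sum_{i=1}^{t-1}\|w_i\|^2+(\Gamma/2+h_{t+1})\|w_t\|^2 .$$

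Hence the factor strength is at most $\Gamma$.

With complete data, averaging the first layer cancels $w_1$. If part of that layer is missing, the average is contaminated by one direction of $w_1$, which depends on the pattern. The second layer measures this direction, but is in turn contaminated by a direction of $w_2$. After $t$ steps, the direction needed from the last layer is isotropically distributed in $\mathbb R^N$. Scores fixed in advance capture on average at most a fraction $d/N$ of it.

For each pattern, the problem reduces to a tridiagonal quadratic form of the kind used in lower bounds for iterative methods (Nemirovsky (1992); Nesterov (2004)). Our choice of its coefficients was guided by the theory of canonical moments (Dette and Studden (1997)). The point of (3.3) is that missingness alone generates and rotates this form, while the complete-data strength stays at most $\Gamma$.

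### 3.3. Theoretical properties

**Theorem 2.** *Fix $\Gamma>0$ and an integer $t\ge1$. Let $K\to\infty$, with $r$ and $d$ depending on $K$.*

(i) *If $D_t\le d=o\{\min(r,K^t)\}$, then*

$$\mathcal L(K,r,\Gamma,d)\longrightarrow\Delta_t .$$

*The limit is attained along models with $\Lambda^\top\Lambda=\Gamma I$ and independently missing sources.*

(ii) *Under the same condition on $d$,*

$$\theta^{2t+1}\le\liminf\mathcal L_U\le\limsup\mathcal L_U\le\frac{4}{(1+\theta)^2}\,\theta^{2t+1}.$$

(iii) *If instead $r\to\infty$, $r\le\{K/(t+1)\}^t$, and $d\le\delta r$ for a fixed $\delta\in(0,1)$, then*

$$\liminf\mathcal L_U\ge\tfrac14(1-\delta)\,\theta^{2t+1}.$$

For $t=1$, part (i) says that $o\{\min(r,K)\}$ scores per source have the same limiting worst-case loss as a single score. Table 1 gives some values.

The two bounds in part (ii) differ by a factor below four, and this factor tends to one as $\Gamma$ increases. Thus equally likely patterns are nearly least favorable. Part (iii) shows that, for polynomially many factors, discarding any fixed proportion of the $r$ scores has a nonvanishing cost.

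**Table 1.** The limiting loss $\Delta_t$ in Theorem 2(i), for $d=o(r)$.

| Scores per source | $\Gamma=3$ | $\Gamma=8$ | $\Gamma=99$ |
|---|---|---|---|
| $1\le d=o(K)$ | 0.083 | 0.222 | 0.663 |
| $K\le d=o(K^2)$ | 0.009 | 0.056 | 0.444 |
| $K^2\le d=o(K^3)$ | 0.001 | 0.014 | 0.297 |

### 3.4. Growing factor strength

We now let $\Gamma$ vary with $K$. Let $d_U(\varepsilon)$ be the smallest integer $d\ge1$ with $\mathcal L_U(K,r,\Gamma,d)\le\varepsilon$, and put

$$T=\sqrt K\,\log\big(1+\sqrt{\Gamma/K}\big).$$

**Theorem 3.** *For each $\varepsilon\in(0,1)$, there are positive constants $c$, $C$, and $\Gamma_0$, depending only on $\varepsilon$, with the following property. If $\Gamma_0\le\Gamma\le\exp(K^{1/4})$ and $r\ge1$, then*

$$c\,R^{\,1-C/(\sqrt K\log K)}\ \le\ d_U(\varepsilon)\ \le\ \min(r,K^{CT}),\qquad\text{where }R=\min(r,K^{cT}).$$

For large $r$ and $K$, this gives $\log d_U(\varepsilon)\asymp\min(\log r,\,T\log K)$.

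Note that $T\ge(\log2)\min(\sqrt\Gamma,\sqrt K)$. Hence, in the range of the theorem, $d_U(\varepsilon)\asymp r$ whenever

$$\log r\le c\,(\log2)\min(\sqrt\Gamma,\sqrt K)\log K .$$

The dimension used by imputed factor regression is then optimal up to a constant. This remains true even if one accepts losing 99% of the signal variance.

For $\Gamma\le K$, we have $T\asymp\sqrt\Gamma$, and the upper bound follows from Theorem 1. For $\Gamma>K$, we average the Bayes predictor over random deletions of about $\sqrt K$ further sources. Such deletions barely change the pattern distribution, but they make the coefficients a smooth function of the pattern. This step borrows from the approximation of monotone Boolean functions (Bshouty and Tamon (1996); Blais et al. (2014)).

The lower bounds also cover nonlinear summaries with a limited number of values.

**Proposition 1.** *The lower bounds in Theorems 2 and 3 remain valid if each $x_k$ is replaced by an arbitrary measurable function of $x_k$ that takes at most $e^{d/2}$ values, instead of by $d$ linear scores.*

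## 4. Examples

### 4.1. Example I: designed missingness

The logarithmic dependence on $\Gamma$ in Theorem 3 does not extend to all pattern distributions. Observing exactly half of each layer in (3.3) gives the following finite-$K$ bound.

**Proposition 2.** *Let $\Gamma>0$, $t\ge1$, and let $b\ge4$ be even. If $K\ge b(t+1)$, $r\ge2(b-1)^t$, and $d\le(b-1)^t$, then*

$$\mathcal L(K,r,\Gamma,d)\ge\frac14\Big\{1-\frac d{(b-1)^t}\Big\}\theta^{2t+1}.$$

For instance, take $K\ge8$, $\Gamma=K^2$, $b=4$, $t=\lfloor K/4\rfloor-1$, and $r\ge2\cdot3^t$. Then $\theta^{2t+1}\ge(1-2/K)^{K/2-1}\ge1/e$. A loss below $1/(8e)$ therefore requires more than $3^t/2$ scores, which is exponential in $K$. With equally likely patterns and the same strength, $\exp\{O(\sqrt K\log^2K)\}$ scores suffice.

### 4.2. Example II: strong factors

Here $K$ and $r$ are fixed, and the number of predictors grows in proportion to an integer $m$.

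**Proposition 3.** *Let $b\ge2$, $t\ge1$, and $\varepsilon\in(0,1)$. Put $K=bt+1$ and $r=1+b+\dots+b^t$. There are a pattern distribution that gives complete cases positive probability, and models (2.1) indexed by $m\ge1$ with $r$ factors and loadings in $[-1,1]$, such that the following hold.*

(i) *For every pattern of positive probability, $A_S/m$ is a fixed positive definite matrix. Hence factor regression with the true parameters has error $\alpha^\top A_S^{-1}\alpha=O(1/m)$.*

(ii) *For every $m$, every reduction with $d$ scores has $\mathbb E\,V_P(S)\ge(1-\varepsilon)(1-d/b^t)$.*

Consistency thus requires at least $b^t>(1-1/b)r$ scores. For $t=1$, it requires at least $r-1$.

## 5. Discussion

We have shown that the $r$ scores per source used by imputed factor regression cannot, in the worst case, be replaced by substantially fewer, unless $r$ is very large relative to the number of sources and the factor strength. In the regime of Theorem 2(i), polynomial scores are asymptotically optimal among all linear reductions, including the constant.

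The results have limits. They are worst-case statements, and particular models may be much easier. The upper bounds use the true parameters, and we have not studied the cost of estimating them. Theorems 2 and 3 concern many sources. With few sources, Theorem 1(i) is the relevant statement. For example, the Alzheimer's disease analysis of Zhang, Tang and Qu (2020) has four sources and selects roughly 16 to 18 factors on average, whereas under (2.1) eight scores per source lose nothing.

Three questions remain open: the loss when $d$ is of exact order $K^t$, the exact constant for equally likely patterns, and the constants in the exponent of Theorem 3.

## Supplementary Material

For a coefficient vector $\beta=(\beta_1,\dots,\beta_K)$, partitioned by source, define

$$Q(\beta)=\mathbb E(\alpha^\top w-\beta^\top x)^2=\|\alpha-\Lambda^\top\beta\|^2+\|\beta\|^2 .$$

If $\beta_k=0$ for $k\notin S$, and $\beta_k$ lies in the range of $P_k$ for $k\in S$, then $V_P(S)\le Q(\beta)$.

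We also use the identity

$$(\alpha^\top M^{-1}\alpha)^{-1}=\min\{\omega^\top M\omega:\ \alpha^\top\omega=1\} \tag{S.1}$$

for positive definite $M$. The minimizer is proportional to $M^{-1}\alpha$.

### S1. Proof of Theorem 1

(i) By (2.2), the Bayes coefficient of source $k$ is $\Lambda_k(I+A_S)^{-1}\alpha$. These vectors lie in the column space of $\Lambda_k$, and there are $2^{K-1}$ patterns containing $k$. Project onto their span.

(ii) Substitute $\lambda=(\Gamma/4)(2-z-z^{-1})$ and define

$$W(\lambda)=\frac{\theta^t}{1+\theta}\Big(\sum_{|j|\le t}z^j-\theta\sum_{|j|\le t-1}z^j\Big).$$

The right side is symmetric in $z$ and $z^{-1}$, so $W$ is a polynomial of degree $t$ in $\lambda$. Since $\theta+\theta^{-1}=2+4/\Gamma$, the value $z=\theta$ corresponds to $\lambda=-1$. There the bracket equals $\theta^{-t}(1+\theta)$, so $W(-1)=1$. Hence

$$f(\lambda)=\frac{1-W(\lambda)}{1+\lambda}$$

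is a polynomial of degree $t-1$.

For $\lambda\in[0,\Gamma]$, write $z=e^{\mathrm i\phi}$. Then $\lambda=\Gamma\sin^2(\phi/2)$ and $1+\lambda=\Gamma|1-\theta z|^2/(4\theta)$. The Dirichlet kernel formula gives

$$\sin(\phi/2)\,W(\lambda)=\frac{\theta^t}{1+\theta}\,\mathrm{Im}\big\{e^{\mathrm i(t+1/2)\phi}(1-\theta e^{-\mathrm i\phi})\big\}.$$

It follows that $\lambda W(\lambda)^2/(1+\lambda)\le4\theta^{2t+1}/(1+\theta)^2=\Delta_t$.

Take $\beta_k=\Lambda_kf(A_S)\alpha$ for $k\in S$, and $\beta_k=0$ otherwise. By (3.1), this uses at most $D_t$ fixed scores per source. The spectrum of $A_S$ lies in $[0,\Gamma]$, and

$$\{1-\lambda f(\lambda)\}^2+\lambda f(\lambda)^2-\frac1{1+\lambda}=\frac{\lambda W(\lambda)^2}{1+\lambda}.$$

The spectral theorem now gives $Q(\beta)-V(S)\le\Delta_t$. ∎

### S2. Two lemmas for the layered model

In model (3.3), let $S_i$ be the observed part of layer $i$, and put $\rho_i=|S_i|/b_i$ and $\rho=(\rho_1,\dots,\rho_{t+1})$. We call $\pi$ *layer-exchangeable* if, given $\rho$, the sets $S_i$ are independent and uniform among subsets of their sizes. This holds when the sources are missing independently with probabilities that are constant within layers.

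Define $a_i=\sqrt{h_i\rho_i}$ and $\bar a_i=\sqrt{\Gamma(1-\rho_i)/2}$ for $i\le t$. For $\tau\ge0$, let

$$F_\rho(\tau)=\min_{v_0=1}\Big\{\sum_{i=0}^tv_i^2+\sum_{i=1}^t(a_iv_{i-1}-\bar a_iv_i)^2+\tau v_t^2\Big\}. \tag{S.2}$$

**Lemma 1.** *Let $\pi$ be layer-exchangeable. Let the $P_k$ be symmetric matrices with $0\preceq P_k\preceq I$ and $\operatorname{tr}P_k\le d$, and define $V_P$ by (2.3). Suppose that $0<\rho_i<1$ for all $i\le t$, and put $\tau=h_{t+1}\rho_{t+1}$. Then*

$$V(S)=\frac1{F_\rho(\tau)},\qquad\mathbb E\{V_P(S)\mid\rho\}\ge\frac1{F_\rho(\tau d/N)}.$$

*Proof.* For $i\le t$, put

$$\xi_i=\{b_i\rho_i(1-\rho_i)\}^{-1/2}\sum_{l\in S_i}f_{il}.$$

By (3.2), $\xi_i$ is a unit vector, and $f_{il}^\top\xi_i=\{(1-\rho_i)/(b_i\rho_i)\}^{1/2}$ for every $l\in S_i$.

Let $u_0=1$ and $u_i=\xi_1\otimes\dots\otimes\xi_i$. Let $\mathcal U$ be the space of vectors $\omega=(v_0u_0,\dots,v_tu_t)$ with real $v_i$. For such an $\omega$, and $l\in S_i$ with $i\le t$, the loading matrix of source $(i,l)$ satisfies

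$$\Lambda_{il}\,\omega=(b_i\rho_i)^{-1/2}(a_iv_{i-1}-\bar a_iv_i)\,u_{i-1}. \tag{S.3}$$

This vector does not depend on $l$. Applying $\sum_{l\in S_i}\Lambda_{il}^\top$ to it gives a multiple of $u_{i-1}$ at level $i-1$, and a multiple of $u_{i-1}\otimes\xi_i=u_i$ at level $i$. The last layer contributes $\tau I$ at level $t$. Hence $\mathcal U$ is invariant under $A_S$.

Since $\alpha\in\mathcal U$, the minimizer in (S.1) for $M=I+A_S$ lies in $\mathcal U$. By (S.3), the quadratic form on $\mathcal U$ is the one in (S.2). This proves the first claim.

For $V_P$, restrict the minimum in (S.1) to $\mathcal U$, and replace $P_{il}$ by $I$ for $i\le t$. Neither step decreases the minimum. Therefore

$$V_P(S)\ge\frac1{F_\rho(\tau_P)},\qquad\tau_P=\frac{h_{t+1}}{b_{t+1}}\sum_{l\in S_{t+1}}u_t^\top P_{t+1,l}\,u_t .$$

Given $\rho$, the indicator vector of $S_i$ is exchangeable. Its second moment matrix is thus a combination of the identity and the all-ones matrix. By (3.2) and $\|\xi_i\|=1$, we get $\mathbb E(\xi_i\xi_i^\top\mid\rho)=I/(b_i-1)$. Independence of the layers gives $\mathbb E(u_tu_t^\top\mid\rho,S_{t+1})=I/N$, and so $\mathbb E(\tau_P\mid\rho)\le\tau d/N$.

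Finally, $F_\rho$ is positive and is a minimum of nondecreasing affine functions. Hence $1/F_\rho$ is convex and nonincreasing, and Jensen's inequality proves the second claim. ∎

Put $\zeta(\tau)=(1+2\tau-g)/(1+2\tau+g)$. Direct substitution gives, for $0\le\delta\le1$,

$$\zeta(0)=-\theta,\quad\zeta\Big(\frac\Gamma2\Big)=\theta,\quad\zeta\Big(\frac\Gamma4\Big)=\theta^2,\quad\zeta\Big(\frac{\delta(g-1)}2\Big)=-\frac{(1-\delta)\theta}{1+\delta\theta}. \tag{S.4}$$

**Lemma 2.** *Suppose that $\rho_i=1/2$ for $2\le i\le t$. Then*

$$\frac1{F_\rho(\tau')}-\frac1{F_\rho(\tau)}=B\,\theta^{2t}\{\zeta(\tau)-\zeta(\tau')\}$$

*in each of the following cases:*

(a) *$\rho_1=1/(1+g)$ and $h_1=\Gamma$, with $B=2/(1+\theta)^2$;*

(b) *$\rho_1=1/2$ and $h_1=g-1$, with $B=1/(1+\theta)$.*

*Proof.* Minimize (S.2) over $v_t,v_{t-1},\dots,v_1$ in turn. This gives $F_\rho(\tau)=1+\tau_0$, where

$$\tau_t=\tau,\qquad\tau_{i-1}=\frac{a_i^2(1+\tau_i)}{1+\tau_i+\bar a_i^2}. \tag{S.5}$$

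For $i\ge2$, we have $a_i^2=\bar a_i^2=\Gamma/4$. With $s_i=1+2\tau_i$ and $\tilde g=(g^2+1)/2$, the recursion becomes $s_{i-1}=(\tilde gs_i+g^2)/(s_i+\tilde g)$. Consequently,

$$\zeta(\tau_{i-1})=\frac{\tilde g-g}{\tilde g+g}\,\zeta(\tau_i)=\theta^2\zeta(\tau_i),
\qquad\text{and so}\qquad
\frac1{s_1+g}=\frac{1-\theta^{2t-2}\zeta(\tau)}{2g}.$$

The last step of (S.5) gives

$$\frac1{F_\rho(\tau)}=\frac{s_1+1+2\bar a_1^2}{(1+a_1^2)(s_1+1)+2\bar a_1^2}.$$

In case (a), $a_1^2=g-1$ and $2\bar a_1^2=g(g-1)$. In case (b), $a_1^2=(g-1)/2$ and $2\bar a_1^2=\Gamma/2$. The last display then equals, respectively,

$$\frac1g+\frac{(g-1)^2}{g(s_1+g)}\qquad\text{and}\qquad\frac2{g+1}+\frac{(g-1)^2}{(g+1)(s_1+g)}.$$

Substitute the formula for $1/(s_1+g)$, and use $1+\theta=2g/(g+1)$. ∎

### S3. Proofs of Theorem 2 and Proposition 2

The upper bounds in Theorem 2 follow from Theorem 1. For the lower bounds, give all layers the size

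$$b=\min\{\lfloor K/(t+1)\rfloor,\ \lfloor r^{1/t}\rfloor\}.$$

In each part, $r\to\infty$, so $b\to\infty$. The model has $\sum_{i\le t}(b-1)^i\le b^t\le r$ factors, and

$$N=(b-1)^t\sim\min[\{K/(t+1)\}^t,\ r].$$

Thus $d/N\to0$ in parts (i) and (ii), and $\limsup d/N\le\delta$ in part (iii). Put $\delta=0$ in the first two parts.

Observe the sources independently, with a fixed probability $\rho_i^*$ in layer $i$, where $0<\rho_i^*<1$ for $i\le t$. Then $\rho\to\rho^*$ in probability. By (S.5), $1/F_\rho(\tau)$ is bounded and continuous in $(\rho,\tau)$. The event on which Lemma 1 does not apply has vanishing probability, and $V_P-V\ge0$ there. Hence

$$\liminf\ \inf_P\mathbb E(V_P-V)\ge\frac1{F_{\rho^*}(\delta\tau^*)}-\frac1{F_{\rho^*}(\tau^*)},\qquad\tau^*=h_{t+1}\rho_{t+1}^*. \tag{S.6}$$

(i) Take $h_1=\Gamma$ and $h_{t+1}=\Gamma/2$, so that $\Lambda^\top\Lambda=\Gamma I$. Take $\rho_1^*=1/(1+g)$, $\rho_{t+1}^*=1$, and $\rho_i^*=1/2$ otherwise. By Lemma 2(a) and (S.4), the right side of (S.6) is

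$$\frac{2\theta^{2t}}{(1+\theta)^2}\cdot2\theta=\Delta_t .$$

(ii) Let $\pi$ be uniform, $h_1=g-1$, and $h_{t+1}=\Gamma/2$. Then $\tau^*=\Gamma/4$, and Lemma 2(b) gives $\theta^{2t}(\theta^2+\theta)/(1+\theta)=\theta^{2t+1}$.

(iii) Let $\pi$ be uniform and $h_1=h_{t+1}=g-1$, which is at most $\Gamma/2$. Then $\tau^*=(g-1)/2$, and Lemma 2(b) gives

$$\frac{(1-\delta)\theta^{2t+1}}{(1+\theta)(1+\delta\theta)}\ge\frac14(1-\delta)\theta^{2t+1}.$$

For Proposition 2, use layers of the given size $b$ and the weights in (iii). The number of factors is at most $2(b-1)^t$. Observe a uniformly chosen half of each layer, independently across layers. Every $\rho_i$ equals $1/2$, so Lemmas 1 and 2(b) give the last display with $\delta=d/N$, without passing to a limit. ∎

### S4. Proof of Theorem 3

Write $\kappa=\sqrt{\Gamma/K}$, so that $T=\sqrt K\log(1+\kappa)$. Taking $\Gamma_0$ large makes both $K$ and $T$ as large as needed. Also, $T\le\sqrt K\log\Gamma\le K^{3/4}$.

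#### S4.1. The lower bound

Choose constants in the following order. Take $\eta\in(0,1/24)$ with $(1-2\eta)(1-24\eta)>\varepsilon$. Take an integer $b_0\ge3$ with $4e^{-b_0/8}\le\eta/2$, and put $C_1=\sqrt{8b_0/\eta}$. Then take $c$ sufficiently small, and finally $\Gamma_0$ sufficiently large. In particular, we require $c\le1/(2b_0)$ and $cT\ge1$.

If $R<2b_0$, the bound follows from $d_U\ge1$. Assume therefore that $R\ge2b_0$.

*Step 1: layer sizes.* Put

$$s=\lceil5\log R/\log K\rceil,\qquad M=\lfloor K/(4b_0s)\rfloor .$$

Then $s\le6cT\le K^{3/4}$, so $M\ge K^{1/5}\ge2$ for large $K$. Let $t\ge1$ be the largest integer with $b_0M^{t-1}\le R/2$. Since $M^{t-1}<R$, we have $t\le s$. Set

$$b_1=\dots=b_{t-1}=M+1,\qquad b_t=1+\lfloor R/(2M^{t-1})\rfloor,\qquad b_{t+1}=b_0 .$$

Then $b_0<b_t\le b_0M$ and $R/4\le N\le R/2$. The model has at most $2N\le r$ factors, and uses at most $2sM+2b_0M\le K$ sources. Moreover,

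$$\sum_{i\le t}b_i^{-1}\le1+4b_0s^2/K .$$

*Step 2: typical patterns.* By Hoeffding's inequality, all $\rho_i$ lie in $[1/4,3/4]$, except with probability at most $4e^{-b_0/8}+2Ke^{-M/8}\le\eta$.

For $2\le i\le t$, let

$$Y_i=\tfrac12\log\frac{\rho_i}{1-\rho_i}\cdot1\{1/4\le\rho_i\le3/4\}.$$

These variables are independent and symmetric. Since $|Y_i|\le(8/3)|\rho_i-1/2|$, their variances are at most $2/b_i$. Define $H$ by $\log H=C_1(1+s/\sqrt K)$. By Kolmogorov's maximal inequality, all partial sums of the $Y_i$ lie in $[-\log H,\log H]$, except with probability at most $\eta$.

Put $G_1=1$ and $G_i=\prod_{j=2}^ia_j/\bar a_j$. We have found an event $\mathcal E$, determined by $\rho$ and of probability at least $1-2\eta$, on which all $\rho_i\in[1/4,3/4]$ and all $G_i\in[1/H,H]$.

*Step 3: weights.* We have $t\le s\le6c\sqrt K\log(1+\kappa)$, and $\log(1+\kappa)\le\kappa/\sqrt{1+\kappa}$. For small $c$, it follows that

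$$H^4t^2\le e^{4C_1}(1+\kappa)^{24cC_1}\cdot\frac{36c^2\Gamma}{1+\kappa}\le\frac{\eta^2\Gamma}2. \tag{S.7}$$

We may therefore choose $h_1=\eta\Gamma/(H^2t)$ and $h_{t+1}=H^4t/\eta^2\le\Gamma/2$. On $\mathcal E$, every $\bar a_i^2\ge\Gamma/8$, and the ratio $\gamma=a_1/\bar a_1$ satisfies

$$\frac{2\eta}{3H^2t}\le\gamma^2\le\frac{6\eta}{H^2t}.$$

*Step 4: the reduced data predict poorly.* Suppose $d\le\eta^2N/H^4$, and put $\tau=h_{t+1}\rho_{t+1}$. Then $\tau d/N\le t$. In (S.2), take $v_i=\gamma G_i$ for $i\ge1$, which makes the middle sum vanish. On $\mathcal E$,

$$F_\rho(\tau d/N)\le1+2t\gamma^2H^2\le1+12\eta .$$

By Lemma 1, $\mathbb E(V_P\mid\rho)\ge1-12\eta$ on $\mathcal E$.

*Step 5: the unreduced data predict well.* For any $v$ with $v_0=1$, put $z_i=a_iv_{i-1}-\bar a_iv_i$. Telescoping gives

$$\gamma=\sum_{i=1}^t\frac{z_i}{\bar a_iG_i}+\frac{v_t}{G_t}.$$

On $\mathcal E$, the Cauchy–Schwarz inequality gives $\gamma^2\le H^2(8t/\Gamma+1/\tau)(\sum_iz_i^2+\tau v_t^2)$. Using $\tau\ge h_{t+1}/4$ and (S.7), we obtain

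$$V(S)=\frac1{F_\rho(\tau)}\le\frac{H^2}{\gamma^2}\Big(\frac{8t}\Gamma+\frac1\tau\Big)\le\frac{12H^4t^2}{\eta\Gamma}+6\eta\le12\eta .$$

Thus every reduction with $d\le\eta^2N/H^4$ scores has loss at least $(1-2\eta)(1-24\eta)>\varepsilon$. Since $N\ge R/4$ and $s\le1+5\log R/\log K$,

$$d_U(\varepsilon)\ge\frac{\eta^2R}{4H^4}\ge\frac{\eta^2e^{-8C_1}}4\,R^{\,1-20C_1/(\sqrt K\log K)}.$$

This is the stated bound when $c\le\eta^2e^{-8C_1}/4$ and $C\ge20C_1$.

#### S4.2. The upper bound

Theorem 1(i) gives $d_U\le r$.

If $\Gamma\le K$, take $t=\lceil(g+1)\log(1/\varepsilon)/4\rceil$. Then $\Delta_t\le e^{-4t/(g+1)}\le\varepsilon$. Since $T\ge(\log2)\sqrt\Gamma$, Theorem 1(ii) gives $d_U\le K^{t-1}\le K^{CT}$.

Now let $\Gamma>K$, and fix any model in the class. Put $\eta=\varepsilon/4$ and $\nu=\eta/\sqrt K$. Define the Hilbert norm $\|\beta\|_*^2=\operatorname{Var}(\beta^\top x)$, which satisfies $\|\beta\|\le\|\beta\|_*\le g\|\beta\|$. Let $\beta(S)$ be the Bayes coefficient vector, with zeros in the missing blocks. Then $Q\{\beta(S)\}=V(S)$ and $\|\beta(S)\|_*^2=1-V(S)\le1$.

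*Step 1: random deletion.* Obtain $S'$ from the uniform pattern $S$ by deleting each element independently with probability $\nu$. Let $\bar\beta(S)=\mathbb E\{\beta(S')\mid S\}$. Its blocks outside $S$ vanish.

The $\chi^2$ divergence of the law of $S'$ from the uniform law is $(1+\nu^2)^K-1\le2\eta^2$. Their total variation distance is therefore at most $\eta$. Since $Q$ is convex and $0\le V\le1$,

$$\mathbb E\,Q\{\bar\beta(S)\}\le\mathbb E\,V(S')\le\min\{1,\ \mathbb E\,V(S)+\eta\}. \tag{S.8}$$

*Step 2: decay of high-degree terms.* Let $\sigma_k=1$ if $k\in S$ and $\sigma_k=-1$ otherwise, and put $\sigma^I=\prod_{k\in I}\sigma_k$. Expand $\bar\beta(S)=\sum_I\hat\beta_I\sigma^I$.

Products of the standardized indicators of $\{k\in S'\}$ form an orthonormal basis under the law of $S'$. Given $S$, these standardized indicators are independent, with means $\{(1-\nu)/(1+\nu)\}^{1/2}\sigma_k$. Hence $\hat\beta_I$ is the corresponding coefficient of $\beta(S')$ times a factor in $[0,e^{-\nu|I|}]$. By Parseval's identity, for every integer $J\ge1$,

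$$\sum_{|I|>J}\|\hat\beta_I\|_*^2\le e^{-2\nu J}. \tag{S.9}$$

*Step 3: a truncation that respects the missing blocks.* Let $\psi(j)=\min\{1,(2-j/J)_+\}$. Writing $\hat\beta_{I,k}$ for block $k$ of $\hat\beta_I$, define

$$\tilde\beta_k(S)=\sum_I\psi(|I\setminus\{k\}|)\,\hat\beta_{I,k}\,\sigma^I .$$

Because $\bar\beta_k$ vanishes when $\sigma_k=-1$, we have $\hat\beta_{I,k}=\hat\beta_{I\cup\{k\},k}$ for $k\notin I$. Therefore

$$\tilde\beta_k(S)=(1+\sigma_k)\sum_{I\not\ni k,\ |I|<2J}\psi(|I|)\,\hat\beta_{I,k}\,\sigma^I .$$

This vanishes when $k\notin S$, and it lies in a fixed space of dimension at most $D_{2J}$. Let $P_k$ project onto that space.

The coefficient of $\sigma^I$ in $\bar\beta-\tilde\beta$ is zero for $|I|\le J$. Otherwise it is $\{1-\psi(|I|)\}\hat\beta_I$ plus the vector with blocks $\{\psi(|I|)-\psi(|I\setminus\{k\}|)\}\hat\beta_{I,k}$. The latter has Euclidean norm at most $\|\hat\beta_I\|/J$, so its $*$-norm is at most $g\|\hat\beta_I\|_*/J$. By (S.9),

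$$\big(\mathbb E\|\bar\beta-\tilde\beta\|_*^2\big)^{1/2}\le(1+g/J)\,e^{-\nu J}.$$

Take $J=\lceil C_2T\rceil$ with $C_2\ge3$. Since $\kappa>1$, we have $J\ge3(\log2)\sqrt K$ and $g\le\kappa\sqrt{2K}$, so $g/J\le\kappa$. The right side is then at most $(1+\kappa)^{1-\eta C_2}$, which is at most $\eta$ for a sufficiently large $C_2$ depending only on $\eta$.

By the triangle inequality and (S.8),

$$\mathbb E\,V_P(S)\le\mathbb E\,Q(\tilde\beta)\le\big[\{\mathbb E\,Q(\bar\beta)\}^{1/2}+\eta\big]^2\le\mathbb E\,V(S)+4\eta .$$

Hence $d_U(\varepsilon)\le D_{2J}\le K^{CT}$. ∎

### S5. Proof of Proposition 1

We use the Fisher information approach of Barnes, Han and Özgür (2020). Let $z_k$ be the summary of source $k$, and discard any values of probability zero. Its likelihood is then smooth and positive in $w$, with score $\Lambda_k^\top\mu_k$, where $\mu_k=\mathbb E(e_k\mid z_k,w)$. Put $P_k=\mathbb E(\mu_k\mu_k^\top)$, so that $0\preceq P_k\preceq I$.

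Given $w$, suppose a value of $z_k$ has probability $q$ and conditional error mean $\mu$. Jensen's inequality gives

$$e^{\|\mu\|^2}\le\mathbb E(e^{\mu^\top e_k}\mid z_k,w)\le e^{\|\mu\|^2/2}/q .$$

Thus $\|\mu\|^2\le2\log(1/q)$. Averaging shows that $\operatorname{tr}P_k$ is at most twice the conditional entropy of $z_k$ given $w$, and hence at most $d$.

The van Trees inequality (Gill and Levit (1995)) states that, for the prior $w\sim N(0,I)$ and a smooth likelihood with Fisher information $\mathcal J(w)$, every estimator of $\alpha^\top w$ has Bayes risk at least $\alpha^\top\{I+\mathbb E\mathcal J(w)\}^{-1}\alpha$. The summaries are independent given $w$, so for pattern $S$ we have $\mathbb E\mathcal J(w)=\sum_{k\in S}\Lambda_k^\top P_k\Lambda_k$. The risk is therefore at least $V_P(S)$.

The lower bounds in S3 and S4.1 use $P$ only through Lemma 1 and the inequality $V_P\ge V$. Both hold for these matrices. ∎

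### S6. Proof of Proposition 3

The construction is a noisy form of the span program for graph connectivity (Karchmer and Wigderson (1993)). Index the factors by the nodes of the complete $b$-ary tree of depth $t$, and let $\alpha$ select the root. Write $vl$ for the $l$th child of node $v$. Fix $\eta\in(0,1)$, and put $\eta_v=\eta$ at the root and $\eta_v=1$ elsewhere.

For $1\le i\le t$ and $1\le l\le b$, source $(i,l)$ measures $\eta_vw_v-w_{vl}$ for every node $v$ at depth $i-1$. The last source measures $w_v$ for every leaf. Each measurement is repeated $m$ times with independent standard normal errors.

With probability $\eta$, all sources are observed. Otherwise we observe the last source and the sources $(i,l_i)$, where $l_1,\dots,l_t$ are independent and uniform.

(i) In each such pattern, the noiseless measurements determine the leaves, and then each higher level in turn. The observed loadings thus have rank $r$, and $A_S$ is proportional to $m$.

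(ii) We may assume $d\le b^t$. The matrix $P_K\Lambda_K$ acts only on the $b^t$ leaf coordinates and has rank at most $d$. Let $\Pi$ be the orthogonal projection onto its kernel in $\mathbb R^{b^t}$.

An incomplete pattern identifies the leaf $\ell=l_1\cdots l_t$. Let $z$ be column $\ell$ of $\Pi$, and put $s=\Pi_{\ell\ell}=z_\ell=\|z\|^2\in[0,1]$. Define a vector $\omega$ on the tree by setting $\omega=z$ on the leaves, and $\omega_v=\omega_{vl_i}/\eta_v$ for $v$ at depth $i-1$. Then $P_k\Lambda_k\omega=0$ for every observed source, and $\alpha^\top\omega=s/\eta$.

At each depth from $1$ to $t$, the entries of $\omega$ are copies of different coordinates of $z$. Hence $\|\omega\|^2\le s^2/\eta^2+ts$. For $s>0$, (S.1) gives

$$V_P(S)\ge\frac{(\alpha^\top\omega)^2}{\|\omega\|^2}\ge\frac s{s+t\eta^2}\ge\frac s{1+t\eta^2},$$

and the final bound is trivial for $s=0$. The leaf $\ell$ is uniform, so $\mathbb E\,s=\operatorname{tr}\Pi/b^t\ge1-d/b^t$. Therefore

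$$\mathbb E\,V_P(S)\ge\frac{1-\eta}{1+t\eta^2}\Big(1-\frac d{b^t}\Big).$$

Taking $\eta$ small completes the proof. ∎
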